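\documentclass[draftcls,onecolumn,a4paper]{IEEEtran}
\usepackage[cmex10]{amsmath}
\usepackage{amssymb}
\usepackage{cite}
\usepackage{bm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\eqtri}{\triangleq}
\newcommand{\bX}{\bm{X}}
\newcommand{\bY}{\bm{Y}}
\newcommand{\bS}{\bm{S}}
\newcommand{\bG}{\bm{G}}
\newcommand{\bV}{\bm{V}}
\newcommand{\bB}{\bm{B}}
\newcommand{\bL}{\bm{L}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\Real}{\mathbb{R}}
\newcommand{\Exp}{\mathbb{E}}
\newcommand{\Ru}{R_{\mathrm{u}}}
\newcommand{\mmse}{\operatorname{mmse}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\abs}[1]{\left\lvert#1\right\rvert}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}

\title{The Exact Price of Universal Coding of Ergodic Sources with Unknown Side-Information Statistics under Squared Error}
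\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fixed-rate coding for decoders with side information is studied under squared error. The source has finite variance and is jointly stationary and ergodic with the side information, but the statistics are otherwise unknown. For decoders with a common distortion level $\Delta$, we give an explicit formula for the least rate at which one code attains distortion $\kappa\Delta$ on every source for which $(R,\Delta)$ is achievable. This rate exceeds $R$ for all $R>0$ and all finite $\kappa$. For $\kappa=1$, the excess is asymptotic to $\sqrt R/2$ nats as $R\to0$ and tends to half a bit as $R\to\infty$. For $J$ decoders with different distortion levels, the supremum of the required rate over the levels is exactly $J$ times as large.
\end{abstract}

\section{Introduction}
Kuzuoka, Kimura and Uyematsu \cite{KKU} studied a system in which one encoder sends a common codeword to $J$ decoders, each having its own side information. They proved that, for given $R$ and $\Delta_1,\dots,\Delta_J$, a single sequence of codes attains this rate and these distortions on every finite-alphabet ergodic source for which they are achievable at all. Their theorem assumes that the side information comes from a \emph{known memoryless channel}. The universal Wyner-Ziv codes of \cite{MerhavZiv,JVW} make the same assumption.

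Since the encoder never sees the side information, this channel is precisely the part of the model that it cannot learn. Lossless coding can do without knowing it \cite{Csiszar}. For lossy coding, Watanabe and Kuzuoka \cite[Sec.~III-D]{WK} asked whether one code can serve all channels for which a given pair $(R,\Delta)$ is achievable. They left the question open and studied a different class of channels, defined by a distortion constraint. Under squared error, Zamir \cite{Zamir} showed that an additive Gaussian test channel loses at most half a bit against an encoder that sees the side information. That test channel does not depend on the statistics, as in universal quantization \cite{Ziv}, so half a bit is the natural upper bound on the price of universality. We know of no earlier determination of the price itself.

In this paper we determine it under squared error, at every positive rate, for the class of all jointly stationary and ergodic sources with finite variance. When the decoders share one distortion level, we obtain the whole tradeoff between extra rate and extra distortion. No finite distortion factor brings the extra rate to zero, and with no extra distortion the half-bit bound is approached as $R\to\infty$. When the $J$ distortion levels are far apart, a universal encoder can do essentially no better than to send $J$ separate codewords.

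The case $J=1$ is the Wyner-Ziv problem \cite{WynerZiv}, and there our result answers the question of \cite{WK} for squared error. (Their binary example under Hamming distortion is not settled here.) The case $J\geq2$ is the Heegard-Berger problem \cite{HB}, for which we also obtain the worst-case cost of serving many decoders with known statistics. Other forms of universality under squared error are treated in \cite{Jha}, for jointly Gaussian pairs with unknown noise variance, and in \cite{HOP}, for an unknown quadratic metric without side information.

Our code uses a Gaussian test channel with a random signal-to-noise ratio. Its decoder searches all short codes at all offsets, an idea taken from \cite{KKU}, and binning is done by the Poisson matching method of \cite{LiAnantharam}. The analysis uses the relation between information and estimation error \cite{GSV} in the manner of \cite{BustinShamai}. The converse uses side information consisting of a list of random size in which one good estimate is hidden. It builds on the threshold behavior of random codebooks in Gaussian noise \cite{MGS}, which we turn into a lower bound for arbitrary test channels by soft covering \cite{HanVerdu} and the entropy power argument of \cite{Oohama}.

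\section{Main Results}
Logarithms are natural and rates are in nats. We write $\norm{\cdot}$ for the Euclidean norm, $\cJ\eqtri\{1,\dots,J\}$, and
\[
\mmse(X|Y)\eqtri\Exp\norm{X-\Exp[X|Y]}^2 .
\]
A \emph{source} is a jointly stationary and ergodic family $(\bX,\bY_1,\dots,\bY_J)$ of real-valued processes with $\Exp X_1^2<\infty$. The first $n$ letters of $\bX$ and $\bY_j$ are denoted by $X^n$ and $Y_j^n$. No assumption is made on how $\bY_j$ is generated from $\bX$.

\begin{definition}
A \emph{code} of length $n$ consists of measurable maps
\[
\phi_n\colon\Real^n\to\{1,\dots,M_n\},\qquad
\psi_n^{(j)}\colon\{1,\dots,M_n\}\times\Real^n\to\Real^n,\quad j\in\cJ .
\]
Its \emph{rate} is $(1/n)\ln M_n$. Its $j$-th \emph{distortion} on a source is
\[
\frac1n\Exp\norm{X^n-\psi_n^{(j)}(\phi_n(X^n),Y_j^n)}^2 .
\]
\end{definition}

\begin{definition}
Let $\Delta_\cJ=(\Delta_1,\dots,\Delta_J)$. The pair $(R,\Delta_\cJ)$ is \emph{achievable} for a source if, for every $\epsilon>0$ and all large $n$, some code of length $n$ has rate at most $R+\epsilon$ and $j$-th distortion at most $\Delta_j+\epsilon$ for all $j$.
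\end{definition}

\begin{definition}\label{def:univ}
Let $R,\Delta_1,\dots,\Delta_J,\kappa>0$. The \emph{universal rate} $\Ru(R,\Delta_\cJ,\kappa)$ is the infimum of all $\rho$ with the following property. For every $\delta>0$ there is one sequence of codes such that, on every source for which $(R,\Delta_\cJ)$ is achievable, the rate is at most $\rho+\delta$ and the $j$-th distortion is at most $\kappa\Delta_j+\delta$ for all $j$ and all large $n$.
\end{definition}
\medskip

As in \cite{KKU}, how large $n$ must be may depend on the source. The conclusion of \cite{KKU} corresponds to $\rho=R$ and $\kappa=1$.

Our formula involves triples $\theta=(a,b,q)$ with $0\leq a\leq b$, $b>0$ and $q\geq1$. Let $\mu_\theta$ be the probability measure on $[a,b]$ given by
\[
\int f\,d\mu_\theta\eqtri\frac{qa\,f(a)+\int_a^bf(s)\,ds}{qa+b-a},
\]
and put
\[
\Gamma(\theta)\eqtri\frac12\int\ln(1+s)\,d\mu_\theta(s),\qquad
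\Lambda_R(\theta)\eqtri\frac{2R+\ln(1+b)+q-1-\ln q}{qa+b-a},
\]
\[
\Pi(R,\kappa)\eqtri\inf\{\Gamma(\theta):\Lambda_R(\theta)\leq\kappa\}.
\]

\begin{theorem}\label{thm:main}
Let $J\geq1$, $R,\Delta,\kappa>0$ and $\Delta_\cJ=(\Delta,\dots,\Delta)$. Then
\[
\Ru(R,\Delta_\cJ,\kappa)=R+\Pi(R,\kappa),
\]
and the infimum defining $\Pi$ is attained. Every $\rho<R+\Pi(R,\kappa)$ already fails in Definition~\ref{def:univ} on some finite family of finite-alphabet sources that share the same process $\bX$.
\end{theorem}

\begin{corollary}\label{cor}
For all $R,\kappa>0$ we have $\Pi(R,\kappa)>0$. Further,
\begin{equation}
\tfrac12\ln\left(2-e^{-2R}\right)\leq\Pi(R,1)\leq\tfrac12\ln\left(1+\sqrt{1-e^{-2R}}\right),\label{eq:sandwich}
\end{equation}
so $\Pi(R,1)$ tends to half a bit as $R\to\infty$. As $R\to0$, $\Pi(R,1)\sim\sqrt R/2$.
\end{corollary}
\medskip

The proof gives two further facts. First, the code works as long as each decoder separately has a code of rate $R$ and distortion $\Delta$, even one whose encoder sees $\bY_j$. Second, the side informations of the finite family can be handed to different decoders of one system with known statistics. Consider, then, all $J$ and all sources on which each decoder alone has Wyner-Ziv rate at most $R$ at distortion $\Delta$. The supremum of their Heegard-Berger rates at common distortion $\kappa\Delta$ is exactly $R+\Pi(R,\kappa)$.

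The number of decoders plays no role in Theorem~\ref{thm:main}. It does when the distortion levels differ.

\begin{theorem}\label{thm:J}
For all $R,\kappa>0$ and $J\geq2$,
\[
\sup_{\Delta_\cJ}\Ru(R,\Delta_\cJ,\kappa)=J\,\bigl(R+\Pi(R,\kappa)\bigr).
\]
The supremum is approached as $\max_{j<J}\Delta_{j+1}/\Delta_j\to0$.
\end{theorem}
\medskip

These are worst-case results over the law of $\bX$, and the sources used in their converses have memory. For memoryless sources we do not determine the exact price. The next theorem shows that it is still positive and still tends to half a bit, even with only two possible channels.

\begin{theorem}\label{thm:iid}
Let $J=1$, $R,\Delta>0$ and $\rho<R+\frac12\ln(2-e^{-2R})$. There are a memoryless process $\bX$ and two memoryless side-information channels, all with finite alphabets, such that $(R,\Delta)$ is achievable for each channel, while no code of rate at most $\rho$ has distortion at most $\Delta+\delta$ for both. Here $\delta>0$ does not depend on the length of the code.
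\end{theorem}

\section{Proof of Theorem \ref{thm:main}}
We use two standard facts throughout. Let $X\in\Real^n$ have finite second moment, let $\Sigma$ be any random variable, and let $O_s=\sqrt sX+Z$, where $Z$ is standard Gaussian and independent of $(X,\Sigma)$. Then $\mmse(X|\Sigma,O_s)$ is nonincreasing in $s$, and
\begin{align}
I(X;O_s|\Sigma)&=\frac12\int_0^s\mmse(X|\Sigma,O_u)\,du,\label{eq:immse}\\
\frac{n}{\mmse(X|\Sigma,O_s)}&\geq\frac{n}{\mmse(X|\Sigma)}+s.\label{eq:linear}
\end{align}
Identity \eqref{eq:immse} is from \cite{GSV}. Inequality \eqref{eq:linear} follows by estimating $X-\Exp[X|\Sigma]$ with the best multiple of $O_s-\sqrt s\,\Exp[X|\Sigma]$.

By scaling, let $\Delta=1$. Fix $\epsilon>0$ and $\theta=(a,b,q)$ with $\Lambda_R(\theta)\leq\kappa$. All decoders will use the same map, so we drop the index $j$.

Let $[x]_k$ be the result of clipping $x$ to $[-k,k]$ and rounding down to a multiple of $2^{-k}$, applied entrywise to vectors. A map with values in $\mathbb Q^l$ is \emph{simple of order $k$} if $l\leq k$, its values lie in $[-k,k]^l$, and it depends on its real arguments only through $[\cdot]_k$. There are countably many simple maps of each of the two kinds
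\[
\psi\colon\{1,\dots,M\}\times\Real^l\to\mathbb Q^l\ \text{ with } M\leq e^{l(R+\epsilon)},
\qquad g\colon\Real^l\times\Real^l\to\mathbb Q^l .
\]
By martingale convergence they are dense in $L^2$ of any probability measure on their domains. Enumerate each kind, over all $l$, starting with a zero map with $l=1$. For $n\geq2$ let $k_n\eqtri\lceil\ln n\rceil$. Call a map \emph{available} if it is among the first $k_n$ of its kind and is simple of order $k_n$. Every simple map is available for large $n$.

For $y^n\in\Real^n$, let $\cL_n(y^n)$ be the set of all vectors obtained as follows. Choose an available $\psi$, of length $l$ say, and an offset $0\leq o<l$. Apply $\psi$, with arbitrary messages, to the $\lfloor(n-o)/l\rfloor$ consecutive blocks of $y^n$ following position $o$. Fill the other positions with zeros. Then
\[
\abs{\cL_n(y^n)}\leq k_n^2\,e^{n(R+\epsilon)} .
\]
A map $g$ is applied to vectors of length $n$ in the same way, with offset $0$.

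We first describe a code with shared randomness, which will be removed later. It consists of a number $s$ drawn from $\mu_\theta$ and, given $s$, two independent objects. The first is a Poisson process of points $(u,\tau)\in\Real^n\times(0,\infty)$ of unit intensity, each with an independent uniform label in $\{1,\dots,M_s\}$, where
\[
M_s\eqtri\left\lceil e^{n(R+5\epsilon)}(1+s)^{n/2}\right\rceil .
\]
The second is a sample of $\lceil\sqrt n\rceil$ independent uniform positions in $\{1,\dots,n\}$. Let $\gamma$ be the standard Gaussian density on $\Real^n$.

\begin{itemize}
\item \emph{Encoder:}
\begin{enumerate}
\item Compute $\bar x^n=[x^n]_{k_n}$.
\item Find the point $(u,\tau)$ that minimizes $\tau/\gamma(u-\sqrt s\,\bar x^n)$, and send its label.
\item Send the entries of $\bar x^n$ at the sampled positions.
\end{enumerate}
\item \emph{Decoder:}
\begin{enumerate}
\item Form the union $\cB(y^n)$ of the balls of radius $\sqrt{n(1+s)(1+4\epsilon)}$ centered at $\sqrt s\,c$, $c\in\cL_n(y^n)$.
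\item Among the points with the received label and with $u\in\cB(y^n)$, find the one with the least $\tau$. Call its first component $\hat u$.
\item Among the vectors $g(\hat u,y^n)$ with $g$ available, output one with the least squared error from $\bar x^n$ on the sample.
\end{enumerate}
\end{itemize}

\subsection{Performance of the Code}
The sample costs $O(\sqrt n\ln n)$ nats. Hence the rate, averaged over $s$, is at most $R+\Gamma(\theta)+5\epsilon+o(1)$.

Take a source for which $(R,\Delta_\cJ)$ is achievable. There is a code of some length $l$ with rate at most $R+\epsilon$, distortion at most $1+\epsilon$, and a simple decoder $\psi$. Fix $s$.

We first show that $\bar X^n$ is close to the list. The function $\min_c\norm{x^l-\psi(c,y^l)}^2$ has mean at most $l(1+\epsilon)$. By the ergodic theorem, its sum over all $n-l+1$ windows is at most $nl(1+2\epsilon)$ with probability tending to one. The windows split into $l$ classes according to the offset, so some class then has sum at most $n(1+2\epsilon)$. The positions filled with zeros contribute $O(1)$ in expectation, and $\Exp\norm{X^n-\bar X^n}^2=o(n)$. Therefore
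\begin{equation}
\Pr\Bigl\{\min_{c\in\cL_n(Y^n)}\norm{\bar X^n-c}^2\leq n(1+3\epsilon)\Bigr\}\to1.\label{eq:close}
\end{equation}

Let $(U,\tau)$ be the point chosen by the encoder. By the mapping theorem for Poisson processes, $U=\sqrt s\,\bar X^n+Z$ and $\tau=\gamma(Z)E$. Here $Z$ is standard Gaussian, $E$ is exponential with mean one, and $Z$, $E$ and the source are independent. By \eqref{eq:close} and the law of large numbers, with probability tending to one,
\begin{equation}
U\in\cB(Y^n)\quad\text{and}\quad\gamma(Z)\leq(2\pi e)^{-n/2}e^{n\epsilon}.\label{eq:typical}
\end{equation}
In that case $\hat U\neq U$ only if another point of $\cB(Y^n)\times(0,\tau)$ has the same label. Given the chosen point, the others form a Poisson process of intensity at most one. A ball of radius $\sqrt{nP}$ has volume at most $(2\pi eP)^{n/2}$. So, given the source and $Z$ satisfying \eqref{eq:typical}, the error probability is at most
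\[
\gamma(Z)\vol\cB(Y^n)/M_s\leq k_n^2\,e^{-n\epsilon}.
\]
Thus $\Pr\{\hat U\neq U\}\to0$.

The sampled positions are independent of $\bar X^n$ and of the at most $k_n$ candidates $g(\hat U,Y^n)$. The squared error of one letter is at most $4k_n^2$. For each candidate, the sample average therefore differs from the average over all positions by at most $4k_n^2n^{-1/4}$ in expectation. Hence the output $\hat X^n$ satisfies, for every fixed simple $g$,
\begin{align*}
\Exp\norm{\bar X^n-\hat X^n}^2
&\leq\Exp\min_{g'\text{ available}}\norm{\bar X^n-g'(\hat U,Y^n)}^2+8k_n^3n^{3/4}\\
&\leq\Exp\norm{\bar X^n-g(U,Y^n)}^2+\Exp\Bigl[\norm{\bar X^n}^2\mathbf 1\{\hat U\neq U\}\Bigr]+o(n),
\end{align*}
where the zero map is used when $\hat U\neq U$. The middle term is $o(n)$ because $\norm{\bar X^n}^2/n$ is uniformly integrable.

Let $g$ have length $l$. It is bounded and almost everywhere continuous in its first argument. By stationarity and dominated convergence, the first term divided by $n$ tends to $\Exp\norm{X^l-g(\sqrt sX^l+Z^l,Y^l)}^2/l$. Taking the infimum over $g$, the limit superior of the distortion given $s$ is at most
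\[
D(s)\eqtri\frac1l\mmse\bigl(X^l\,\big|\,Y^l,\sqrt sX^l+Z^l\bigr).
\]
Comparison with the zero map bounds the distortion uniformly in $s$ and $n$. By Fatou's lemma and Lemma~\ref{lem:area} in the appendix, the limit superior of the average distortion is at most
\[
\int D\,d\mu_\theta\leq\Lambda_R(\theta)+3\epsilon/b\leq\kappa+3\epsilon/b .
\]

It remains to remove the shared randomness. For fixed $n$, the encoder and decoder see their inputs only through $[\cdot]_{k_n}$ and take values in fixed finite sets. The random code is thus a distribution $(p_1,\dots,p_{F_n})$ on finitely many deterministic codes, and this distribution does not depend on the source. For a total length $n'$, let $n\to\infty$ so slowly that $nF_n/n'\to0$. Use the $i$-th code on $\lfloor p_in'/n\rfloor$ disjoint blocks, and output zero on the $o(n')$ remaining positions. By stationarity, the rate and distortion of this deterministic code exceed the above averages by at most $o(1)$. Since $\epsilon$ and $\theta$ were arbitrary,
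\begin{equation}
\Ru(R,\Delta_\cJ,\kappa)\leq R+\Pi(R,\kappa).\label{eq:direct}
\end{equation}

\subsection{Optimality of the Code}\label{sec:converse}
Lemma~\ref{lem:saddle} in the appendix gives a triple $\theta_*$ with $\Lambda_R(\theta_*)=\kappa$. Let $0\leq\rho<\rho'<R+\Gamma(\theta_*)$. By Lemma~\ref{lem:hard} there are integers $l,m$, a number $\kappa'>\kappa$, and finitely valued random variables $S\in\Real^l$ and $Y^{(0)},\dots,Y^{(m)}$ with three properties.
\begin{enumerate}
\item[(a)] For each $i$, some function $C_i$ of $S$ satisfies $H(C_i|Y^{(i)})\leq lR$ and $\mmse(S|C_i,Y^{(i)})<l$.
\item[(b)] No possible value of the first coordinate of $S$ is a possible value of another coordinate.
\item[(c)] Let $(\bS,\bY^{(0)},\dots,\bY^{(m)})$ consist of any number $N$ of independent copies, and let $M$ be the output of any channel with input $\bS$. If $\mmse(\bS|M,\bY^{(i)})\leq Nl\kappa'$ for all $i$, then $I(\bS;M)>Nl\rho'$.
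\end{enumerate}

Concatenate independent copies of $S$ to form $\bX$. To form the $i$-th side information, write $Y^{(i)}$ as a nonzero real number at the first position of each block, with zeros elsewhere. Shift all these processes by one offset, uniform on $\{0,\dots,l-1\}$. The result is jointly stationary and ergodic. In the $i$-th source, every decoder receives the $i$-th side information.

The pair $(R,\Delta_\cJ)$ is achievable for each of these $m+1$ sources. Indeed, the encoder finds the block boundaries by (b) and sends the values of $C_i$ with a Slepian-Wolf code, and (a) bounds the rate and the distortion.

Suppose that one sequence of codes meets Definition~\ref{def:univ} on all these sources, with $\delta<\min\{\rho'-\rho,\kappa'-\kappa\}$. A window of length $(N+1)l$ contains at least $N$ complete blocks. Let $\bS$ be the first $N$ of them. Let $M$ consist of the codeword, the offset, and all variables belonging to the other blocks. Then $M$ is the output of a channel with input $\bS$, and
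\[
I(\bS;M)\leq(N+1)l(\rho+\delta),\qquad\mmse(\bS|M,\bY^{(i)})\leq(N+1)l(\kappa+\delta)
\]
for all $i$ and all large $N$. This contradicts (c). Hence
\[
\Ru(R,\Delta_\cJ,\kappa)\geq R+\Gamma(\theta_*)\geq R+\Pi(R,\kappa).
\]
Together with \eqref{eq:direct}, this proves Theorem~\ref{thm:main} and shows that $\Pi(R,\kappa)=\Gamma(\theta_*)$.

\section{Proofs of the Remaining Results}
\subsection{Proof of Theorem \ref{thm:J}}
Sending one codeword of Theorem~\ref{thm:main} for each $\Delta_j$ gives the upper bound.

For the lower bound, let $0<\rho'<R+\Pi(R,\kappa)$. Take $J$ independent copies $(S_j,Y_j^{(0)},\dots,Y_j^{(m)})$ of the variables of Section~\ref{sec:converse}. Let each block of $\bX$ be an independent copy of
\[
X^l=\sum_{j\in\cJ}\sqrt{\Delta_j}\,S_j ,
\]
and apply one random offset as before. In the source with index $(j,i)$, decoder $j$ receives $(S_1,\dots,S_{j-1},Y_j^{(i)})$ for each block, and every other decoder receives $\bX$ itself.

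Let $\omega=\max_{j<J}\Delta_{j+1}/\Delta_j$ be small. The alphabets are finite, so each letter of $\bX$ determines the corresponding letters of all $S_j$. Moreover, in each coordinate, $S_j$ differs by $O(\sqrt\omega)$ from
\[
\Delta_j^{-1/2}\Bigl(X^l-\sum_{j'<j}\sqrt{\Delta_{j'}}\,S_{j'}\Bigr).
\]
Since the error bound in (a) is strict, $(R,\Delta_\cJ)$ is achievable for all these sources when $\omega$ is small enough.

Take codes meeting Definition~\ref{def:univ} with rate $\rho$, and define $M$ as before. Put $M_j=(M,\bS_1,\dots,\bS_{j-1})$, which is the output of a channel with input $\bS_j$. Since $\kappa'>\kappa$, it meets the hypothesis of (c) when $\omega$ and $\delta/\Delta_J$ are small and $N$ is large. By independence of the $\bS_j$,
\[
(N+1)l(\rho+\delta)\geq I(\bS_1,\dots,\bS_J;M)=\sum_{j\in\cJ}I(\bS_j;M_j)>JNl\rho'.
\]
Letting $N\to\infty$ and $\delta\to0$ gives $\rho\geq J\rho'$ for all small $\omega$, as required.

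\subsection{Proof of Theorem \ref{thm:iid}}
Let $\Delta=\kappa=1$. We use the construction in the proof of Lemma~\ref{lem:hard} with $l=1$, $t=e^{-2R}$, no lists and $\zeta=0$. Thus $G$ is Gaussian with variance $e^{2R}$, the source letter is $(AB+\bar G)/(1+2\xi)$, and the two side informations are $\bar V$ and $B$.

With side information $\bar V$, sending $B$ achieves $(R,1)$. With side information $B$, ordinary compression of $\bar G$ at rate $R$ gives error at most $e^{-2R}\Exp\bar G^2\leq(1+\xi)^2$. So $(R,1)$ is again achievable.

Suppose that a code of length $n$ and rate at most $\rho$, with codeword $M$, has distortion at most $1+\xi$ in both cases. The derivation of \eqref{eq:rate} and \eqref{eq:dist} applies unchanged and gives
\[
I(\bG;M,\bB|\bV)\leq n(\rho-R+\xi),\qquad\mmse(\bG|M,\bB)\leq n(1+O(\xi)).
\]
The vector $\bV/\sqrt{1-t}$ is a Gaussian observation of $\bG$ with signal-to-noise ratio $1-t$. By \eqref{eq:linear},
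\[
\mmse(\bG|M,\bB,\bV)\leq\frac{n}{2-t-O(\xi)}.
\]
Given $\bV$ alone, $\bG$ is Gaussian with identity covariance. The maximum entropy bound therefore yields $\rho-R\geq\frac12\ln(2-t)-O(\xi)$. This is false for small $\xi$, and the theorem follows with $\delta=\xi$.

\subsection{Proof of Corollary \ref{cor}}
We have $\Pi(R,\kappa)=\Gamma(\theta_*)>0$. The lower bound in \eqref{eq:sandwich} follows from Theorems~\ref{thm:main} and~\ref{thm:iid}. For the upper bound take $a=b=\sqrt{1-e^{-2R}}$ and $q=e^{2R}(1+b)$, which give $\Lambda_R=(1-1/q)/b=1$.

For small $R$, define $b>0$ by $b-\ln(1+b)=2R$, and put
\[
\nu=1+\frac{\ln(1+b)-b/(1+b)}{2R},\qquad\alpha=\frac1{1+b}+\nu\ln(1+b)>1 .
\]
In the notation of the proof of Lemma~\ref{lem:saddle}, $x_0=1+b$ and $\Omega(\alpha,\nu)=2R$. As $R\to0$ we have $b\sim2\sqrt R$, $\nu\to2$ and $\alpha\to1$, so eventually $\nu>\alpha^2$. That proof then produces the triple $(0,b,1)$, for which $\Lambda_R=1$. It can therefore serve as $\theta_*$, and
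\[
\Pi(R,1)=\frac1{2b}\int_0^b\ln(1+s)\,ds\sim\frac b4\sim\frac{\sqrt R}2 .
\]

\appendix
The first lemma bounds the estimation error at a random signal-to-noise ratio.

\begin{lemma}\label{lem:area}
Let $X\in\Real^l$ have finite second moment. Suppose that $C$ takes at most $e^{l(R+\epsilon)}$ values and $\mmse(X|C,Y)\leq l(1+\epsilon)$. Put $D(s)=\mmse(X|Y,O_s)/l$. Then $\int D\,d\mu_\theta\leq\Lambda_R(\theta)+3\epsilon/b$ for every $\theta=(a,b,q)$.
\end{lemma}

\begin{IEEEproof}
By \eqref{eq:immse} and \eqref{eq:linear},
\begin{align*}
\int_0^bD(s)\,ds=\frac2lI(X;O_b|Y)&\leq\frac2l\bigl(H(C)+I(X;O_b|C,Y)\bigr)\\
&\leq2R+2\epsilon+\ln\bigl(1+b(1+\epsilon)\bigr)\leq2R+\ln(1+b)+3\epsilon .
\end{align*}
For $s\leq a$, observing $O_a$ is equivalent to making independent observations with ratios $s$ and $a-s$. If $D(a)>0$, then \eqref{eq:linear} gives $0<1/D(s)\leq1/D(a)-a+s$. Hence $aD(a)<1$ and
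\[
\int_0^aD(s)\,ds\geq-\ln\bigl(1-aD(a)\bigr),
\]
which also holds if $D(a)=0$. Applying $\ln z\leq z-1$ with $z=q(1-aD(a))$, we get
\[
qaD(a)-\int_0^aD(s)\,ds\leq q-1-\ln q .
\]
Add this to the first bound and divide by $qa+b-a\geq b$.
\end{IEEEproof}
\medskip

The second lemma constructs the least favorable error curve. For $0<t<1$ put
\[
r(s)\eqtri\frac12\ln\frac{s+t}{t(1+s)},\qquad s>-t .
\]
This function is increasing and concave, and $r(0)=0$.

\begin{lemma}\label{lem:saddle}
For all $R,\kappa>0$ there are a triple $\theta_*=(a,b,q)$ with $a<b$ and $\Lambda_R(\theta_*)=\kappa$, numbers $t\in(0,1)$ and $\lambda>0$, and a random variable $T\in[a,b]$ with Lipschitz distribution function, such that $\Exp\,r(T)=R$ and
\[
D_*(s)\eqtri\frac{\Pr\{T>s\}}{s+t}+\frac{\Pr\{T\leq s\}}{1+s}
\]
satisfies
\begin{equation}
D_*(s)+\lambda\ln(1+s)\geq\kappa+2\lambda\Gamma(\theta_*),\qquad s\geq0.\label{eq:saddle}
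\end{equation}
\end{lemma}

\begin{IEEEproof}
For $\alpha>1$ and $\nu\geq\alpha^2$, the function $\eta(x)=\alpha-\nu\ln x-1/x$ is strictly decreasing on $[1,\infty)$. It has one zero $x_0$, and $0<\ln x_0\leq\alpha/\nu\leq1/\alpha$. The integral $\Omega(\alpha,\nu)=\int_1^{x_0}\eta(x)\,dx$ is continuous and decreases strictly to $0$ as $\nu\to\infty$.

Given $\alpha$, let $\nu$ be the least number with $\nu\geq\alpha^2$ and $\Omega=\Omega(\alpha,\nu)\leq2R$. Put
\[
a=\frac{1-e^{\Omega-2R}}{\alpha-1},\quad b=(1+a)x_0-1,\quad t=\frac{e^{\Omega-2R}}\alpha,\quad q=\frac{a+t}t,\quad\lambda=\frac\nu{1+a}.
\]
These depend continuously on $\alpha$. They satisfy $a+t=(1+a)/\alpha$ and $q=(1+a)e^{2R-\Omega}$. If $a>0$, then $\nu=\alpha^2$. Define the continuous function
\[
D_*(s)=\begin{cases}
1/(s+t),&0\leq s\leq a,\\[2pt]
\dfrac\alpha{1+a}-\lambda\ln\dfrac{1+s}{1+a},&a\leq s\leq b,\\[6pt]
1/(1+s),&s\geq b .
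\end{cases}
\]
We will use the following observation twice. The function $(1+s)/(s+t)^2$ is decreasing, and its value at $a$ is at most $\lambda$, with equality if $a>0$.

Let $f(s)=D_*(s)-1/(1+s)$ and $f_0(s)=1/(s+t)-1/(1+s)=2r'(s)$. On $[a,b]$ the observation gives $f'\leq f_0'<0$, and so $0\leq f\leq f_0$. Hence
\[
(f/f_0)'\leq f_0'\,(f_0-f)/f_0^2\leq0
\]
there. Thus $f/f_0$ is Lipschitz and decreases from $1$ at $a$ to $0$ at $b$. Define $T$ by $\Pr\{T>s\}=f(s)/f_0(s)$. Then $D_*$ has the stated form, and
\[
2\,\Exp\,r(T)=\int_0^bf(s)\,ds=\ln\frac q{1+a}+\Omega=2R .
\]
Also $qaD_*(a)=q-1$ and $\int_a^bD_*(s)\,ds=2R+\ln(1+b)-\ln q$. Therefore
\[
\int D_*\,d\mu_{\theta_*}=\Lambda_R(\theta_*).
\]

The function $D_*(s)+\lambda\ln(1+s)$ is nonincreasing on $[0,a]$ by the observation. It is constant on $[a,b]$. It is increasing on $[b,\infty)$ because $\lambda(1+b)=\nu x_0>1$. Its minimum is therefore its mean under $\mu_{\theta_*}$, which is $\Lambda_R(\theta_*)+2\lambda\Gamma(\theta_*)$.

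It remains to choose $\alpha$. As $\alpha\to1$ we have $\Omega\to0$ and $a\to\infty$, so $\Lambda_R(\theta_*)\leq D_*(a)\to0$. As $\alpha\to\infty$ we have $a\to0$ and $x_0\to1$, so $b\to0$. The numerator of $\Lambda_R$ is at least $q(1-e^{-2R})$ and the denominator is at most $qb$, so $\Lambda_R(\theta_*)\to\infty$. By continuity, some $\alpha$ gives $\Lambda_R(\theta_*)=\kappa$.
\end{IEEEproof}
\medskip

Fix the objects of Lemma~\ref{lem:saddle}. Let $G\in\Real^l$ have independent centered Gaussian entries of variance $1/t$, and let
\[
V=(1-t)G+\sqrt{1-t}\,Z
\]
with an independent standard Gaussian vector $Z$. Then $G-V$ is standard Gaussian and independent of $V$. Draw $T$ independently and put $K=\lfloor e^{lr(T)}\rfloor$. The \emph{list} $L=(V_1,\dots,V_K)$ contains $V$ at a uniformly random position and independent copies of $V$ at the other positions. Note that $\Exp\ln K\leq lR$.

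The next lemma is the core of the converse. It holds for every test channel.

\begin{lemma}\label{lem:list}
There is a sequence $\epsilon_l\to0$ such that every $U$ forming a Markov chain $U-G-(V,T,L)$ satisfies
\[
\frac1l\mmse(G|U,L)+\frac{2\lambda}l\,I(G;U|V)\geq\kappa+2\lambda\Gamma(\theta_*)-\epsilon_l .
\]
\end{lemma}

\begin{IEEEproof}
All error terms below are uniform in $U$. We may assume $I(G;U|V)<\infty$. Then $I(G;U)<\infty$, and the differential entropies given $U=u$ are finite for almost every $u$.

\emph{Step 1: Concentration.} Let $F=-\ln p(V|U)$, where $p$ denotes densities. Given $(G,U)$, the vector $V$ is Gaussian with covariance $(1-t)I$. Also,
\[
\nabla_v\ln p(v|u)=-\Exp[Z|V=v,U=u]/\sqrt{1-t}.
\]
The Gaussian Poincar\'e inequality, $\operatorname{Var}f(Z)\leq\Exp\norm{\nabla f(Z)}^2$, therefore gives $\Exp(F-\Exp[F|G,U])^2\leq l$.

Let $Q=\lfloor\Exp[F|G,U]\rfloor$. We have $F\geq\frac l2\ln(2\pi(1-t))$ and $\Exp F\leq h(V)=O(l)$. So $Q$ is, up to a constant shift, a nonnegative integer with mean $O(l)$. Hence $H(Q)=O(\ln l)$.

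Put $U'=(U,Q)$. By Bayes' rule,
\[
F'\eqtri-\ln p(V|U')=F-\ln P(Q|U,V)+\ln P(Q|U).
\]
Thus $\Exp\abs{F'-Q}\leq\sqrt l+1+2H(Q)$. Since $Q$ is a function of $U'$, it follows that $\Exp\abs{F'-\Exp[F'|U']}=O(\sqrt l)$.

Replacing $U$ by $U'$ keeps the Markov chain, does not increase the estimation error, and increases $I(G;U|V)$ by at most $H(Q)$. We make this replacement. Write $f_u(v)=p(v|u)/p(v)$ and $\beta(u)=h(V)-h(V|U=u)$. Since $-\ln p(V)$ has mean $h(V)$ and variance $l/2$, we now have
\begin{equation}
\Exp\abs{\ln f_U(V)-\beta(U)}=O(\sqrt l).\label{eq:conc}
\end{equation}

\emph{Step 2: An effective signal-to-noise ratio.} The entropy power corresponding to an entropy $h$ is $e^{2h/l}/(2\pi e)$. Given $U=u$, let $\mathsf N_G$ and $\mathsf N_V$ be the entropy powers of $G$ and $V$. Define $s=s(u)$ by requiring that $h(G|V,U=u)$ have entropy power $1/(1+s)$. The chain rule and the entropy power inequality give
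\[
\frac1{1+s}=\frac{(1-t)\mathsf N_G}{\mathsf N_V},\qquad\mathsf N_V\geq(1-t)^2\mathsf N_G+1-t .
\]
Hence $s+t\geq1/\mathsf N_G>0$ and $\mathsf N_V\geq(1-t)(1+s)/(s+t)$. The entries of $V$ have variance $(1-t)/t$, and entropy power is at most the mean squared error per coordinate. Therefore
\begin{equation}
\beta(u)\leq lr(s),\qquad\mmse(G|U=u)\geq\frac l{s+t},\qquad\mmse(G|V,U=u)\geq\frac l{1+s}.\label{eq:three}
\end{equation}

Let $s^+=\max\{s,0\}$ and $w(u)=\Exp[\norm{G-V}^2|U=u]/l$. Since $w\geq1/(1+s)$, we have $\ln(1+s^+)-\ln(1+s)\leq\abs{w-1}$. Also $\Exp\abs{w(U)-1}\leq\sqrt{2/l}$. Thus
\begin{equation}
\frac2lI(G;U|V)=\Exp\ln(1+s(U))\geq\Exp\ln(1+s^+(U))-o(1).\label{eq:info}
\end{equation}

\emph{Step 3: A long list does not improve the estimate.} Let $c=r'(b)>0$, and put
\[
\cE=\{T>s^+(U)+l^{-1/4}\},\qquad\Xi(u)=\exp\bigl(lr(s(u))+cl^{3/4}/2\bigr).
\]
On $\cE$ we have $\Xi(U)/K\leq2\exp(-cl^{3/4}/2)$. By \eqref{eq:conc}, \eqref{eq:three} and Markov's inequality,
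\[
\Pr\{f_U(V)>\Xi(U)\}=O(l^{-1/4}).
\]

Put $\chi_u(v)=\Exp[G|U=u,V=v]-\Exp[G|U=u]$. Since $(G,U)-V-(T,L)$ is a Markov chain,
\[
\Phi\eqtri\Exp[G|U,T,L]-\Exp[G|U]=\Exp[\chi_U(V)|U,T,L].
\]
By Jensen's inequality, $\Exp\norm\Phi^4\leq\Exp\norm{\chi_U(V)}^4\leq16\,\Exp\norm G^4=O(l^2)$.

Condition on $U=u$ and on $T$. Let $\Exp_0$ denote expectation when $V_1,\dots,V_K$ are independent with density $p(v)$. Relative to this law, $L$ has density $K^{-1}\sum_if_u(V_i)$. The posterior probability that $V$ is at position $i$ is proportional to $f_u(V_i)$. Hence
\[
\Exp\bigl[\norm\Phi\,\big|\,u,T\bigr]=\Exp_0\norm{\frac1K\sum_{i=1}^Kf_u(V_i)\chi_u(V_i)} .
\]
The summands are independent with mean zero. Split each according to whether $f_u(V_i)\leq\Xi(u)$, and center both parts. Bounding the first part in $L^2$ and the second in $L^1$, the right side is at most
\[
\sqrt{\frac{\Xi(u)}K\,\Exp\bigl[\norm{\chi_u(V)}^2\,\big|\,u\bigr]}+2\,\Exp\bigl[\norm{\chi_u(V)}\mathbf 1\{f_u(V)>\Xi(u)\}\,\big|\,u\bigr].
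\]
Integrating over $\cE$ and using the Cauchy-Schwarz inequality gives $\Exp[\norm\Phi\mathbf 1_\cE]=o(\sqrt l)$. By H\"older's inequality,
\begin{equation}
\Exp\bigl[\norm\Phi^2\mathbf 1_\cE\bigr]\leq\bigl(\Exp[\norm\Phi\mathbf 1_\cE]\bigr)^{2/3}\bigl(\Exp\norm\Phi^4\bigr)^{1/3}=o(l).\label{eq:useless}
\end{equation}

\emph{Step 4: Conclusion.} Given $U=u$ and $T$, the least error in estimating $G$ from $L$ equals $\mmse(G|U=u)-\Exp[\norm\Phi^2|u,T]$. It is also at least $\mmse(G|V,U=u)$. Use the first expression on $\cE$ and the second bound off $\cE$. By \eqref{eq:three} and \eqref{eq:useless},
\[
\frac1l\mmse(G|U,L)\geq\Exp\left[\frac{\mathbf 1_\cE}{s^+(U)+t}+\frac{1-\mathbf 1_\cE}{1+s^+(U)}\right]-o(1)\geq\Exp D_*(s^+(U))-o(1).
\]
The last step holds because $T$ is independent of $U$ and has a Lipschitz distribution function. Add $\lambda$ times \eqref{eq:info} and apply \eqref{eq:saddle}.
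\end{IEEEproof}
\medskip

The last lemma combines two kinds of decoders. One knows $V$ but must learn an additional variable of entropy $R$ per letter, which limits what the codeword can say about $G$. The others hold lists. The lists are written into the low-order digits of the source, so an encoder designed for one of them can point to its best entry.

\begin{lemma}\label{lem:hard}
For every $0<\rho'<R+\Gamma(\theta_*)$ there are $l$, $m$, $\kappa'>\kappa$ and finitely valued $S,Y^{(0)},\dots,Y^{(m)}$ with properties (a), (b) and (c) of Section~\ref{sec:converse}.
\end{lemma}

\begin{IEEEproof}
We choose a small $\xi>0$ and then large integers $l,k,A,m$, in this order. Constants in $O(\cdot)$ depend only on $R$, $\kappa$ and the objects of Lemma~\ref{lem:saddle}. Take $l$ with $\epsilon_l\leq\xi$, and let a bar denote $[\cdot]_k$.

Given $G$, let $(V,L)$ and $(V^{(i)},L^{(i)})$, $1\leq i\leq m$, be conditionally independent copies of the pair defined above. Independently, let $B\in\mathbb Z^l$ have independent entries drawn from a fixed finitely supported distribution of entropy $R$. A quantized list takes finitely many values, so there is an injective function $\zeta\in(0,2^{-k})$ of $(\bar L^{(1)},\dots,\bar L^{(m)})$. Put
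\[
S'=AB+\bar G+(\zeta,0,\dots,0),\qquad S=\frac{S'}{1+2\xi},\qquad\kappa'=\kappa+\xi,
\]
\[
Y^{(0)}=\bar V,\qquad Y^{(i)}=(B,\bar L^{(i)}),\quad1\leq i\leq m .
\]
Choose $k$ so large that, whatever $A$, $m$ and $\zeta$ are,
\begin{equation}
\Exp\norm{S'-AB-G}^2<l\xi^2,\qquad\Exp\norm{V-\bar V}^2<l\xi^2.\label{eq:quant}
\end{equation}

For $A>2k+1$, the vector $S$ determines $B$, $\bar G$ and all $\bar L^{(i)}$. Only the first coordinate of $S'$ fails to be a multiple of $2^{-k}$, which gives (b).

By \eqref{eq:quant}, $\Exp\norm{S'-AB-\bar V}^2<l(1+2\xi)^2$, and the same holds with $\bar V^{(i)}$. Take $C_0=B$. For $i\geq1$, let $C_i$ be the position of the entry of $\bar L^{(i)}$ nearest to $S'-AB$. Then $H(C_0)=lR$ and $H(C_i|Y^{(i)})\leq\Exp\ln K\leq lR$. This gives (a).

For (c), let boldface denote $N$ independent copies and put $n=Nl$. Suppose that $M$ meets the hypothesis of (c), but $I(\bS;M)\leq n\rho'$. As a channel output, $M$ is conditionally independent of all other variables given $\bS$. Since $\bS$ does not involve $(\bV,\bL)$, that pair is conditionally independent of $(M,\bB)$ given $\bG$.

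\emph{Step 1: What the decoders require.} By the hypothesis for $i=0$ and \eqref{eq:quant}, $A\bB$ can be estimated from $(M,\bV)$ with mean squared error $O(n)$. Rounding recovers all but an expected fraction $O(A^{-2})$ of the entries of $\bB$. By Fano's inequality, $H(\bB|M,\bV)\leq n\xi$ when $A$ is large. Therefore
\[
n\rho'\geq I(\bS;M|\bV)\geq I(\bB,\bG;M|\bV)\geq n(R-\xi)+I(\bG;M|\bB,\bV).
\]
Since $\bB$ is independent of $(\bG,\bV)$, this reads
\begin{equation}
I(\bG;M,\bB|\bV)\leq n(\rho'-R+\xi).\label{eq:rate}
\end{equation}
For $i\geq1$, the side information contains $\bB$. So the hypothesis and \eqref{eq:quant} give
\begin{equation}
\mmse(\bG|M,\bY^{(i)})\leq n(\kappa+O(\xi)).\label{eq:dist}
\end{equation}

\emph{Step 2: Passing to a list that the encoder does not see.} The lists are conditionally independent given $(\bG,\bB)$. Hence
\[
\sum_{i=1}^mI(\bar\bL^{(i)};M|\bG,\bB)\leq I(\bar\bL^{(1)},\dots,\bar\bL^{(m)};M|\bG,\bB)\leq I(\bS;M)\leq n\rho'.
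\]
Fix $i$ whose term is at most $n\rho'/m$.

Marton's inequality \cite{Marton} states the following. If $P$ is a product distribution on $N$ finite coordinates, then any distribution $P'$ can be coupled with $P$ so that the expected fraction of differing coordinates is at most $\sqrt{\mathrm{KL}(P'\|P)/N}$. We apply it conditionally on $(\bG,\bB,M)$. Here $P'$ is the conditional law of $\bar\bL^{(i)}$, and $P$ is its law given $\bG$ alone, a product over the blocks. The mean divergence is $I(\bar\bL^{(i)};M|\bG,\bB)$.

We obtain $\bL'$ such that $(\bG,\bB,M,\bL')$ has the law of $(\bG,\bB,M,\bar\bL)$. By Jensen's inequality, $\bL'$ differs from $\bar\bL^{(i)}$ in an expected fraction at most $\sqrt{l\rho'/m}$ of the blocks. The alphabet of one quantized list does not depend on $m$. So Fano's inequality gives $H(\bar\bL^{(i)}|\bL')\leq n\xi^2$ when $m$ is large.

Let $\Sigma=(M,\bB,\bL')$, and let $O_\xi=\sqrt\xi\,\bG+Z'$ with an independent standard Gaussian vector $Z'$. Using \eqref{eq:immse} twice,
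\begin{align*}
\frac\xi2\mmse(\bG|\Sigma,O_\xi)&\leq I(\bG;O_\xi|\Sigma)\\
&\leq H(\bar\bL^{(i)}|\bL')+I(\bG;O_\xi|\Sigma,\bar\bL^{(i)})\\
&\leq n\xi^2+\frac\xi2\mmse(\bG|M,\bY^{(i)}).
\end{align*}
Also $I(\bG;O_\xi|M,\bB,\bV)\leq n\xi/2$, because $\mmse(\bG|\bV)=n$. Put $U=(M,\bB,O_\xi)$. With \eqref{eq:rate} and \eqref{eq:dist}, we have shown that
\begin{equation}
\mmse(\bG|U,\bL)\leq n(\kappa+O(\xi)),\qquad I(\bG;U|\bV)\leq n(\rho'-R+O(\xi)).\label{eq:two}
\end{equation}

\emph{Step 3: Reduction to one block.} Let the subscript $(p)$ refer to the $p$-th block. Let $U_{(p)}$ consist of $U$ and all $V_{(p')}$ with $p'\neq p$. It satisfies the Markov condition of Lemma~\ref{lem:list} for block $p$. The lists of the other blocks are generated from their vectors $V_{(p')}$ with independent randomness, so
\[
\mmse(\bG|U,\bL)\geq\sum_{p=1}^N\mmse(G_{(p)}|U_{(p)},L_{(p)}).
\]
Independence of the blocks and subadditivity of entropy give
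\[
I(\bG;U|\bV)\geq\sum_{p=1}^NI(G_{(p)};U_{(p)}|V_{(p)}).
\]
Summing Lemma~\ref{lem:list} over $p$ and using \eqref{eq:two}, we get
\[
\kappa+2\lambda(\rho'-R)\geq\kappa+2\lambda\Gamma(\theta_*)-O(\xi).
\]
Since $\lambda>0$ and $\rho'<R+\Gamma(\theta_*)$, this is false for small $\xi$. None of the choices depended on $N$ or $M$, so (c) holds.
\end{IEEEproof}

\begin{thebibliography}{99}
\bibitem{KKU} S.~Kuzuoka, A.~Kimura, and T.~Uyematsu, ``Universal coding of ergodic sources for multiple decoders with side information,'' arXiv:1004.3085, 2010.
\bibitem{MerhavZiv} N.~Merhav and J.~Ziv, ``On the Wyner-Ziv problem for individual sequences,'' \emph{IEEE Trans. Inf. Theory}, vol.~52, 2006.
\bibitem{JVW} S.~Jalali, S.~Verd\'u, and T.~Weissman, ``A universal scheme for Wyner-Ziv coding of discrete sources,'' \emph{IEEE Trans. Inf. Theory}, vol.~56, 2010.
\bibitem{Csiszar} I.~Csisz\'ar, ``Linear codes for sources and source networks: Error exponents, universal coding,'' \emph{IEEE Trans. Inf. Theory}, vol.~28, 1982.
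\bibitem{WK} S.~Watanabe and S.~Kuzuoka, ``Universal Wyner-Ziv coding for distortion constrained general side-information,'' \emph{IEEE Trans. Inf. Theory}, vol.~60, 2014; arXiv:1302.0050.
\bibitem{Zamir} R.~Zamir, ``The rate loss in the Wyner-Ziv problem,'' \emph{IEEE Trans. Inf. Theory}, vol.~42, 1996.
\bibitem{Ziv} J.~Ziv, ``On universal quantization,'' \emph{IEEE Trans. Inf. Theory}, vol.~31, 1985.
\bibitem{WynerZiv} A.~D.~Wyner and J.~Ziv, ``The rate-distortion function for source coding with side information at the decoder,'' \emph{IEEE Trans. Inf. Theory}, vol.~22, 1976.
\bibitem{HB} C.~Heegard and T.~Berger, ``Rate distortion when side information may be absent,'' \emph{IEEE Trans. Inf. Theory}, vol.~31, 1985.
\bibitem{Jha} S.~Jha, ``Universal Gaussian quantization with side-information using polar lattices,'' arXiv:2103.02335, 2021.
\bibitem{HOP} A.~Harbuzova, O.~Ordentlich, and Y.~Polyanskiy, ``Price of metric universality in vector quantization is at most 0.11 bit,'' arXiv:2602.05790, 2026.
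\bibitem{LiAnantharam} C.~T.~Li and V.~Anantharam, ``A unified framework for one-shot achievability via the Poisson matching lemma,'' \emph{IEEE Trans. Inf. Theory}, vol.~67, 2021.
\bibitem{GSV} D.~Guo, S.~Shamai, and S.~Verd\'u, ``Mutual information and minimum mean-square error in Gaussian channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~51, 2005.
\bibitem{BustinShamai} R.~Bustin and S.~Shamai, ``MMSE of `bad' codes,'' \emph{IEEE Trans. Inf. Theory}, vol.~59, 2013.
\bibitem{MGS} N.~Merhav, D.~Guo, and S.~Shamai, ``Statistical physics of signal estimation in Gaussian noise: Theory and examples of phase transitions,'' \emph{IEEE Trans. Inf. Theory}, vol.~56, 2010.
\bibitem{HanVerdu} T.~S.~Han and S.~Verd\'u, ``Approximation theory of output statistics,'' \emph{IEEE Trans. Inf. Theory}, vol.~39, 1993.
\bibitem{Oohama} Y.~Oohama, ``Gaussian multiterminal source coding,'' \emph{IEEE Trans. Inf. Theory}, vol.~43, 1997.
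\bibitem{Marton} K.~Marton, ``A simple proof of the blowing-up lemma,'' \emph{IEEE Trans. Inf. Theory}, vol.~32, 1986.
\end{thebibliography}

\end{document}
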